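# Structure-Adaptive Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RF-UCRL algorithm of Kaufmann et al. (2021) comes in two versions. The version for stationary transitions saves a factor $H$, but its guarantee is lost if the transitions are not stationary. We ask whether a reward-free algorithm needs to be told. Let $L=\log(1/\delta)$. Among algorithms that are $(\varepsilon,\delta)$-PAC on all episodic MDPs, we prove that the optimal number of episodes on stationary ones is $(SAH^2/\varepsilon^2)(S+H\sqrt{SL}+HL)$, up to logarithmic factors. Being told is thus unnecessary when $S\ge H^2L$, whereas it is worth a factor $H$ in best-policy identification. Our algorithm can exploit any next-state predictor without trusting it. This lets us determine the minimax rate for an unreliable model class $\mathcal M$, in which $\log|\mathcal M|$ is added to the cost of exploration instead of multiplying it.

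## 1 Introduction

We consider an episodic Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions, horizon $H\ge2$ and initial state $s_1$. We call $z=(h,s,a)$ a *row*, so there are $Z=SAH$ rows. The kernel $P=(p_z)_z$ gives the law $p_z=p_h(\cdot|s,a)$ of the next state. It is *stationary* if this law does not depend on $h$. For rewards $r_h(s,a)\in[0,1]$, the value of a policy $\pi$ is
$$V_h^\pi(s;r)=\mathbb E^\pi\Big[\sum_{k=h}^H r_k(s_k,a_k)\,\Big|\,s_h=s\Big].$$
A discount factor can be absorbed into $r$.

In reward-free exploration (RFE), introduced by Jin et al. (2020), the agent explores once and must then produce an $\varepsilon$-optimal policy for every $r$. Kaufmann et al. (2021) solve this problem with RF-UCRL, a descendant of an algorithm of Fiechter (1994). They also give a second version, which pools the counts across steps and gains a factor $H$ on stationary kernels.

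This factor is real. At constant confidence and up to logarithms, the minimax rate is $S^2AH^3/\varepsilon^2$ in general (Ménard et al., 2021; Ridel and Cohen, 2026). It is $S^2AH^2/\varepsilon^2$ when stationarity is promised (Jin et al., 2020; Zhang et al., 2020). A user who only suspects stationarity must therefore either pay the factor $H$ or risk a wrong answer. *Can one algorithm be correct on every kernel and fast on the stationary ones?*

One might expect not, since any single row could differ from its copies at the other steps. For best-policy identification (BPI), this objection is decisive. In RFE, however, learning a row costs a factor $S$, while checking it costs only $\sqrt S$. We show that the optimal number of episodes on stationary kernels, without the promise, is
$$\Phi=\frac{SAH^2}{\varepsilon^2}\Big(S+H\sqrt{SL}+HL\Big),\qquad L=\log(1/\delta),\tag{1}$$
up to logarithmic factors.

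Stationarity is only one example. Our algorithm, RF-Check, takes any sequential predictor of next states and is correct whatever the predictor does. If the predictor has log-loss regret at most $D$, then RF-Check stops after about
$$\Psi(D,L)=\frac{H^2}{\varepsilon^2}\Big(D+Z\sqrt{SL}+ZL\Big)+\frac H\varepsilon\sqrt{DSZ}\tag{2}$$
episodes, without knowing $D$. For a finite class $\mathcal M$ that happens to contain $P$, one can take $D=\log|\mathcal M|$. We prove that every term of (2) is necessary for $D\le SZ$.

To our knowledge, (2) is new even when $P\in\mathcal M$ is promised. General bounds for that setting (Chen et al., 2022) multiply $\log|\mathcal M|$ by a dimension, which is of order $SA$ for an arbitrary class of tabular kernels. Horizon factors aside, they stop improving on the tabular rate at $D\approx S$. The bound (2) improves on it until $D\approx S^2A$.

**Other views on checking a model.** Testing a distribution on $S$ points needs order $\sqrt S$ samples (Paninski, 2008), or $\sqrt{SL}+L$ at confidence $1-\delta$ (Diakonikolas et al., 2018). The idea of fitting a model and then testing it appears in the confidence sets of Robins and van der Vaart (2006) and in the testers of Acharya et al. (2015). Such tests tolerate $\chi^2$ error for free, but not weaker kinds of error (Daskalakis, Kamath and Wright, 2018; Canonne et al., 2022). This is the origin of the last term of (2).

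Identity testing has also been studied for uncontrolled Markov chains (Daskalakis, Dikkala and Gravin, 2018; Wolfer and Kontorovich, 2020). Online predictors serve as estimation oracles in Foster et al. (2021), whose guarantees assume that the oracle is accurate. Wei and Luo (2021) adapt to a different kind of non-stationarity, namely changes between episodes.

**Outline.** Section 2 defines the problem and Section 3 presents RF-Check. Section 4 analyzes the algorithm. Section 5 gives matching lower bounds and compares RFE with BPI. The remaining proofs are in the appendices.

## 2 PAC Exploration without a Promise

Throughout, $0<\varepsilon\le H$ and $0<\delta\le1/10$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\tilde O(x)$ means $O(x\,\mathrm{polylog}\,x)$. An episode reveals $H$ transitions.

**Reward-free exploration.** An algorithm chooses the policy of each episode from the past and stops after $\tau$ episodes. It then outputs a *planner* $r\mapsto\hat\pi_r$. As allowed by a footnote of Kaufmann et al. (2021), the planner need not use the empirical kernel. It is *correct* if $V_1^\star(s_1;r)-V_1^{\hat\pi_r}(s_1;r)\le\varepsilon$ for all $r$.

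**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-PAC* if, for every kernel, it stops with an incorrect planner with probability at most $\delta$. It *finishes in $T$ episodes on a class $\mathcal M$* if $\mathbb P(\tau\le T)\ge9/10$ for every $P\in\mathcal M$.

Thus correctness is required on all kernels, and speed only on $\mathcal M$.

**Predictors.** Number the transitions $i=1,2,\dots$ chronologically, with rows $z_i$ and next states $y_i$. A *predictor* announces a distribution $g_i$ on states after seeing the earlier transitions and $z_i$. Its regret after $T$ episodes is
$$\mathrm{Reg}_T=\sum_{i\le TH}\log\frac{p_{z_i}(y_i)}{g_i(y_i)}.$$

After $n$ observations with counts $(N_j)$, Laplace's rule predicts $(N_j+1)/(n+S)$. Its regret on any sequence of length $n$ is at most $\log\binom{n+S-1}{S-1}\le S\log(n+1)$. We use three standard predictors.

- The *row-wise Laplace rule* keeps separate counts for each row. It has $\mathrm{Reg}_T\le SZ\log(T+1)$ for every $P$.
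- The *pooled Laplace rule* keeps counts for each pair $(s,a)$. It has $\mathrm{Reg}_T\le S^2A\log(TH+1)$ if $P$ is stationary.
- The *Bayes mixture* for a prior $w$ on a countable class has $\mathrm{Reg}_T\le\log(1/w(P))$.

## 3 The RF-Check Algorithm

**Notation.** Let $n_z^t$ be the number of visits to $z$ in the first $t$ episodes. We write $pf=\sum_jp_jf(j)$ and $\mathrm{Var}_pf=pf^2-(pf)^2$. We set
$$\eta=\frac{\varepsilon}{4H},\qquad \beta(n)=\log\frac{1000\,SZn^2}{\delta},\qquad \omega(\lambda)=\mathbb E\sqrt{\mathrm{Poisson}(\lambda)}.$$
For $\ell\in(0,1]$ and with $0/0=0$, define
$$d_\ell(p,q)=\sum_j\frac{(p_j-q_j)^2}{q_j+\ell p_j},\qquad \mathrm{hel}(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2.$$
The divergence $d_\ell$ is convex in $q$ and non-increasing in $\ell$. Since $(\sqrt{p_j}+\sqrt{q_j})^2\le2(p_j+q_j)$, it satisfies $d_\ell\le(2/\ell)\,\mathrm{hel}$.

**Checking a row.** For a given predictor, each row $z$ receives a candidate distribution $q$ and a bonus $b$. If $n_z^t<3$, then $q$ is uniform and $b=1$. Otherwise, let $n$ be the largest power of two with $3n\le n_z^t$.

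The candidate $q$ is the average of the predictions made at the first $n$ visits to $z$. Let $X_j$ count the transitions to $j$ at visits $n+1,\dots,2n$, and let $X'_j$ count those at visits $2n+1,\dots,3n$. For $\ell$ in the grid $\mathcal G=\{2^{-k}:0\le k\le\lceil\log_2S\rceil\}$, let
$$U_\ell=\sum_j\frac{1+nq_j}{\ell+nq_j}\Big(\sqrt{X_j}-\omega(nq_j)\Big)\Big(\sqrt{X'_j}-\omega(nq_j)\Big).$$
With $c_0$ the absolute constant fixed in Appendix B, the bonus is
$$b=1\wedge\min_{\ell\in\mathcal G}\frac1n\Big[\eta S\ell+\frac{c_0}{\eta}\Big(U_\ell^++\sqrt{S\beta(n)}+\frac{\beta(n)}\ell\Big)\Big].\tag{3}$$

Multiplying two independent residuals avoids the bias of order $S$ that a squared residual would have. The square roots give $U_\ell$ exponential tails. The next lemma says that the bonus is always valid, and that it is small when the candidate is good.

**Lemma 2.** On an event $\mathcal E$ of probability at least $1-\delta/4$, every pair $(q,b)$ that RF-Check computes for a row $z$ satisfies
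$$|(p_z-q)f|\le\eta\min(\mathrm{Var}_{p_z}f,\mathrm{Var}_qf)+b\quad\text{for all }f\text{ with values in }[0,1].\tag{4}$$
If $n_z^t\ge3$, it also satisfies
$$nb\le C\Big[\eta S\ell+\frac1\eta\Big(n\,d_\ell(p_z,q)+\sqrt{S\beta(n)}+\frac{\beta(n)}\ell\Big)\Big]\quad\text{for all }\ell\in[1/S,1].\tag{5}$$

RF-Check runs two predictors, the user's and the row-wise Laplace rule. For each row it keeps the pair $(q_z^t,b_z^t)$ with the smaller bonus. We write $\hat V^{t,\pi}$ for values under the kernel $Q^t=(q_z^t)_z$.

**Error upper bounds.** Let $W_{H+1}^t=0$ and, for $z=(h,s,a)$, let
$$W_h^t(s,a)=\min\big(1,\;b_z^t+q_z^tW_{h+1}^t\big),\qquad W_h^t(s)=\max_aW_h^t(s,a).$$

**Lemma 3.** On $\mathcal E$, for all $t$, all rewards $r$ and all deterministic policies $\pi$,
$$\big|V_1^\pi(s_1;r)-\hat V_1^{t,\pi}(s_1;r)\big|\le H\Big(\tfrac34\eta+6W_1^t(s_1)\Big).$$

*Proof.* Let $\phi(x)=x+x^2$. For $x,y\in[0,1]$ and $u\ge0$, and for any distribution $q$ and function $f$,
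$$x\le y+u\ \Rightarrow\ \phi(x)\le\phi(y)+3u,\qquad\phi(qf)=q\phi(f)-\mathrm{Var}_qf.\tag{6}$$

Put $v=V^\pi/H$, $\hat v=\hat V^{t,\pi}/H$ and $e=|v-\hat v|$, all with values in $[0,1]$. Fix $(h,s)$, and let $p,q,b$ be the quantities attached to the row $(h,s,\pi_h(s))$. The Bellman equations and two uses of (4) give
$$e_h(s)\le pe_{h+1}+|(p-q)\hat v_{h+1}|\le qe_{h+1}+\eta\mathrm{Var}_qe_{h+1}+\eta\mathrm{Var}_q\hat v_{h+1}+2b.$$
As $3\eta\le1$, (6) yields
$$\phi(e_h(s))\le q\phi(e_{h+1})+3\eta\mathrm{Var}_q\hat v_{h+1}+6b.\tag{7}$$

Let $\Sigma_h(s)$ be the variance of the return from $(h,s)$, divided by $H^2$, under $Q^t$ and $\pi$. Then $\Sigma_h\le1/4$ and $\Sigma_h(s)=\mathrm{Var}_q\hat v_{h+1}+q\Sigma_{h+1}$.

We claim that $\phi(e_h)\le3\eta\Sigma_h+6W_h^t$, by backward induction. If $W_h^t(s,\pi_h(s))=1$, the claim holds because $\phi\le2$. Otherwise it follows from (7) and the claim at step $h+1$. We conclude with $e_1\le\phi(e_1)$. ∎

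**Sampling rule and stopping rule.** RF-Check is defined by three rules.

- **Sampling rule:** $\pi_h^{t+1}(s)\in\arg\max_aW_h^t(s,a)$.
- **Stopping rule:** $\tau=\inf\{t:W_1^t(s_1)\le\eta/5\}$.
- **Planner:** $\hat\pi_r$ is a deterministic optimal policy for $(Q^\tau,r)$.

The greedy rule and the clipped recursion come from RF-UCRL, and the $1/n$ scale of the bonus comes from Ménard et al. (2021). The difference is that each row has its own candidate, whose error is measured on the data. In particular, $Q^t$ need not belong to the user's model class.

## 4 Theoretical Guarantees for RF-Check

### 4.1 Correctness and Sample Complexity

**Theorem 4.** For every predictor, RF-Check is $(\varepsilon,\delta)$-PAC. For every kernel, with probability at least $1-\delta$, all integers $1\le T\le\tau$ satisfy
$$T\le C\log(T+1)\,\Psi\big(\mathrm{Reg}_T^+,\beta(T)\big)\tag{8}$$
for each of the two predictors. In particular, if one of them has $\mathrm{Reg}_T\le D\log(TH+1)$ for all $T$, then $\tau=\tilde O(\Psi(D,L))$.

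The row-wise rule has $D=SZ$. So on every kernel, $\tau=\tilde O(SAH^3(S+L)/\varepsilon^2)$, which is the rate of Ménard et al. (2021). A bad predictor therefore costs at most logarithmic factors. A Bayes mixture gives $\tau=\tilde O(\Psi(\log(1/w(P)),L))$.

The pooled rule has $D=S^2A$ on stationary kernels, and Theorem 4 then gives (1) for $\varepsilon\le\sqrt H$. A closer look at this rule, in Appendix C, removes the restriction on $\varepsilon$.

**Theorem 5.** Run RF-Check with the pooled Laplace rule. If $P$ is stationary, then $\tau=\tilde O(\Phi)$ with probability at least $1-\delta$.

For $S\ge H^2L$, this is $\tilde O(S^2AH^2/\varepsilon^2)$. It matches the lower bound of Jin et al. (2020), which applies even when stationarity is promised.

### 4.2 Proof of Theorem 4

On $\mathcal E$, Lemma 3 and the stopping rule bound all value errors at time $\tau$ by $2\eta H=\varepsilon/2$. Applying this to an optimal policy and to $\hat\pi_r$ shows that the planner is correct.

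Let $\rho_z^t$ be the probability that $\pi^t$ visits $z$, and let $\bar n_z^t=\sum_{k\le t}\rho_z^k$. Define
$$\mathcal E^{\rm cnt}=\big\{\forall t,z:\ n_z^t\ge\bar n_z^t/2-\log(4Z/\delta)\big\},$$
$$\mathcal E^{\rm hel}=\Big\{\text{for both predictors and all }T:\ \sum_{i\le TH}\mathrm{hel}(p_{z_i},g_i)\le\mathrm{Reg}_T+2\log(8/\delta)\Big\}.$$
Each has probability at least $1-\delta/4$ (Appendix A). We work on $\mathcal E\cap\mathcal E^{\rm cnt}\cap\mathcal E^{\rm hel}$.

**Lemma 6.** On $\mathcal E$, we have $W_1^t(s_1)\le6\sum_z\rho_z^{t+1}b_z^t$.

*Proof.* For $z=(h,s,\pi_h^{t+1}(s))$, (4) gives
$$W_h^t(s)\le p_zW_{h+1}^t+\eta\mathrm{Var}_{p_z}W_{h+1}^t+2b_z^t.$$
By (6), $\phi(W_h^t(s))\le p_z\phi(W_{h+1}^t)+6b_z^t$. Unroll this inequality and use $x\le\phi(x)$. ∎

Fix $T\le\tau$, a value $\ell\in[1/S,1]$ and one of the two predictors. Write $\beta=\beta(T)$, and let
$$E_z=\sum_{i\le TH:\,z_i=z}d_\ell(p_z,g_i),\qquad K_z=C\Big[\eta S\ell+\frac1\eta\Big(E_z+\sqrt{S\beta}+\frac\beta\ell\Big)\Big],$$
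with $C$ large enough. In particular $K_z\ge\beta\ge3$.

By convexity, every candidate built from this predictor up to time $T$ satisfies $n\,d_\ell(p_z,q)\le E_z$. Since $n>n_z^t/6$, (5) gives $b_z^t\le1\wedge(K_z/n_z^t)$ for $t\le T$. If $\bar n_z^t\ge4K_z$, then $n_z^t\ge\bar n_z^t/4$ on $\mathcal E^{\rm cnt}$. So in all cases
$$b_z^t\le\frac{4K_z}{\bar n_z^t\vee1}.$$
Moreover $\bar n_z^{t+1}+1\le3(\bar n_z^t\vee1)$, which implies
$$\sum_{t<T}\frac{\rho_z^{t+1}}{\bar n_z^t\vee1}\le3\sum_{t<T}\log\frac{\bar n_z^{t+1}+1}{\bar n_z^t+1}\le3\log(T+1).$$

The algorithm has not stopped at times $t<T$, so Lemma 6 gives $T\eta/5\le72\log(T+1)\sum_zK_z$. Each prediction error is counted in only one $E_z$, which is why the final bound is additive. With $\mathrm{Err}_\ell=\sum_{i\le TH}d_\ell(p_{z_i},g_i)$, we obtain
$$T\le C\log(T+1)\Big[\frac1{\eta^2}\Big(\mathrm{Err}_\ell+Z\sqrt{S\beta}+\frac{Z\beta}\ell\Big)+SZ\ell\Big].\tag{9}$$

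Let $B=\mathrm{Reg}_T^++Z\beta$. On $\mathcal E^{\rm hel}$ we have $\mathrm{Err}_\ell+Z\beta/\ell\le CB/\ell$. Choose $\ell=1\wedge\sqrt{B/(SZ\eta^2)}$, which is at least $1/S$. Then
$$\frac B{\eta^2\ell}+SZ\ell\le\frac B{\eta^2}+\frac{2\sqrt{BSZ}}\eta\le\frac B{\eta^2}+\frac2\eta\Big(\sqrt{\mathrm{Reg}_T^+SZ}+Z\sqrt{S\beta}\Big).$$
This proves (8).

If $\mathrm{Reg}_T\le D\log(TH+1)$, then (8) gives $T\le C\Psi(D,L)\log^2(ZT)$ for all $T\le\tau$. Since $\Psi(D,L)\ge Z$, it follows that $\tau\le C\Psi(D,L)\log^2\Psi(D,L)$. ∎

## 5 Reward-Free Exploration versus Best-Policy Identification

We first state that both upper bounds are tight. The proofs for this section are in Appendix D.

**Theorem 7.** Assume $S\ge C\log(AH)$, $H\ge C\log S$ and $\varepsilon\le H/200$.

1. If an $(\varepsilon,\delta)$-PAC algorithm finishes in $T$ episodes on the stationary kernels, then $T\ge c\,\Phi$.
2. For every $D\in[0,SZ]$, there is a class $\mathcal M$ with $\log|\mathcal M|\le D$ that has the following property. If an $(\varepsilon,\delta)$-PAC algorithm finishes in $T$ episodes on $\mathcal M$, then $T\ge c\,\Psi(D,L)/\log^3Z$.

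The last term of (2) is dominated by the others when $\varepsilon\le HS^{-1/4}$. For $D\ge S$, our proofs of the other terms use correctness only on a class of at most $e^D$ kernels. In that range, $\Psi$ is therefore also the minimax rate over *promised* classes of size $e^D$, up to logarithms.

**BPI algorithms.** In BPI there is a single known reward function, and the algorithm outputs a single policy. Here stationarity is of no use unless it is promised. The argument is essentially that of Domingues et al. (2021).

**Proposition 8.** Under the assumptions of Theorem 7, there are a reward function and a stationary kernel $P_0$ with the following property. If a BPI algorithm is $(\varepsilon,\delta)$-PAC on all kernels and finishes in $T$ episodes on $\{P_0\}$, then $T\ge cSAH^3L/\varepsilon^2$.

The table gives the coefficient of $1/\varepsilon^2$ for small $\varepsilon$ and constant $\delta$, up to logarithms. The outer columns are known; see Section 1 for RFE, and Kaufmann et al. (2021), Ménard et al. (2021) and Domingues et al. (2021) for BPI.

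| | Stationary, promised | Stationary, not promised | Arbitrary kernel |
|---|---|---|---|
| RFE | $S^2AH^2$ | $S^2AH^2+S^{3/2}AH^3$ | $S^2AH^3$ |
| BPI | $SAH^2$ | $SAH^3$ | $SAH^3$ |

Kaufmann et al. distinguish a small-$\varepsilon$ regime from a small-$\delta$ regime. Without the promise, a third regime appears between them. For $S/H^2\le L\le S$, the complexity (1) grows like $\sqrt{\log(1/\delta)}$.

**Open questions.** Our bounds differ by logarithmic factors, and we have not optimized $c_0$ for practical use. We also do not know whether promising $P\in\mathcal M$ removes the last term of (2).

## 6 Conclusion

A reward-free agent can verify stationarity instead of assuming it, and doing so costs only logarithmic factors when $S\ge H^2\log(1/\delta)$. More generally, it can replace the $S^2AH$ parameters of the kernel by the regret of any predictor, at a verification cost that we have determined up to logarithms. Best-policy identification admits no such saving on stationary kernels in the worst case.

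## Appendix A. High-Probability Events

**Counts.** Lemma F.4 of Dann et al. (2017) states that adapted Bernoulli variables $B_k$ with conditional means $\rho_k$ satisfy
$$\mathbb P\Big(\exists t:\sum_{k\le t}B_k<\tfrac12\sum_{k\le t}\rho_k-u\Big)\le e^{-u}.$$
A union bound over the rows gives $\mathbb P(\mathcal E^{\rm cnt})\ge1-\delta/4$.

**Prediction errors.** Given the past and $z_i$, the mean of $\sqrt{g_i(y_i)/p_{z_i}(y_i)}$ is $1-\mathrm{hel}(p_{z_i},g_i)/2$. Hence
$$\exp\Big(\tfrac12\sum_{i\le k}\Big[\mathrm{hel}(p_{z_i},g_i)-\log\frac{p_{z_i}(y_i)}{g_i(y_i)}\Big]\Big)$$
is a nonnegative supermartingale in $k$. Ville's inequality, applied to both predictors, gives $\mathbb P(\mathcal E^{\rm hel})\ge1-\delta/4$.

**The test statistic.** We need two facts about square roots of Poisson variables.

**Lemma 9.** For $\lambda,\mu\ge0$, the difference $\Delta=\omega(\mu)-\omega(\lambda)$ satisfies
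$$\frac{(\mu-\lambda)^2}{4(1+\lambda\vee\mu)}\le\Delta^2\le\frac{8(\mu-\lambda)^2}{1+\lambda\vee\mu},\qquad 1\wedge\mu\le(1\wedge\lambda)+3|\Delta|.\tag{10}$$
If $N\sim\mathrm{Poisson}(\mu)$ and $\xi=\sqrt N-\omega(\mu)$, then $\mathbb E|\xi|^k\le(1\wedge\mu)C^kk^{k/2}$ for all integers $k\ge2$.

*Proof.* We have $\omega'(\mu)=\mathbb E[\sqrt{N+1}-\sqrt N]$ and $\mathbb E[1/(N+1)]=(1-e^{-\mu})/\mu\le2/(1+\mu)$. Jensen's inequality then gives
$$\frac1{2\sqrt{1+\mu}}\le\omega'(\mu)\le\sqrt{\frac2{1+\mu}}.$$
So $|\Delta|$ lies between $1$ and $2\sqrt2$ times $|\sqrt{1+\mu}-\sqrt{1+\lambda}|$, which proves the first part of (10). The second part holds because $\omega$ is increasing and $\omega'\ge1/3$ on $[0,1]$.

The Poisson Chernoff exponent $x\log(x/\mu)-x+\mu$ is at least $(\sqrt x-\sqrt\mu)^2$. Therefore $\mathbb P(|\sqrt N-\sqrt\mu|\ge u)\le2e^{-u^2}$. This gives the moment bound for $\mu\ge1$, since centering costs at most a factor $2^k$. For $\mu\le1$,
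$$\mathbb E|\xi|^k\le2^k\mathbb EN^{k/2}\le2^k\mu\sum_{x\ge1}\frac{x^{k/2}}{x!},$$
and we use $x^{k/2}\le k^{k/2}e^x$. ∎

**Lemma 10.** Fix distributions $p,q$, a value $\ell\in(0,1]$ and $\beta>0$. Let $X,X'$ be the counts of two independent $n$-samples from $p$. Put
$$\lambda_j=nq_j,\quad\mu_j=np_j,\quad w_j=\frac{1+\lambda_j}{\ell+\lambda_j},\quad\Delta_j=\omega(\mu_j)-\omega(\lambda_j),\quad G_\ell=\sum_jw_j\Delta_j^2.$$
There is an absolute constant $c_1\ge1$ such that, with probability at least $1-4e^2ne^{-\beta}$,
$$|U_\ell-G_\ell|\le G_\ell/2+c_1\big(\sqrt{S\beta}+\beta/\ell\big).\tag{11}$$

*Proof.* First let the $X_j$ and $X'_j$ be independent $\mathrm{Poisson}(\mu_j)$ variables, with centered square roots $\xi_j$ and $\xi'_j$. Then
$$U_\ell-G_\ell=\sum_jw_j\xi_j\xi'_j+\sum_jw_j\Delta_j(\xi_j+\xi'_j).$$
Since $w_j\le1/\ell$, Lemma 9 shows that the second sum is sub-Gaussian with variance proxy $CG_\ell/\ell$.

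For the first sum, note that $w_j(1\wedge\lambda_j)\le2$. By (10),
$$\sum_jw_j^2(1\wedge\mu_j)^2\le8S+18G_\ell/\ell.$$
Lemma 9 and $k^k\le e^kk!$ now give, for all $k\ge2$,
$$\sum_j\mathbb E|w_j\xi_j\xi'_j|^k\le\tfrac{k!}2\,v\,a^{k-2},\qquad v=C(S+G_\ell/\ell),\quad a=C/\ell.$$
Under this condition, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) bounds the absolute value of the first sum by $\sqrt{2v\beta}+a\beta$, with probability $1-2e^{-\beta}$.

Altogether, with probability $1-4e^{-\beta}$,
$$|U_\ell-G_\ell|\le C\sqrt{(S+G_\ell/\ell)\beta}+C\beta/\ell,$$
and (11) follows by the AM–GM inequality.

Conditioning both Poisson totals to equal $n$ gives the multinomial counts of the statement. This event has probability at least $1/(e^2n)$ by Stirling's formula. ∎

**The event $\mathcal E$.** Let $\mathcal E$ be the event that (11) holds with $p=p_z$ and $\beta=\beta(n)$, for every row $z$, both predictors, every $\ell\in\mathcal G$ and every block size $n$ used.

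Draw in advance an i.i.d. sequence of next states for each row. The candidate for $(z,n)$ is determined by the first $n$ entries of the sequence of $z$ and by the other sequences. It is therefore independent of entries $n+1,\dots,3n$, and Lemma 10 applies conditionally on it. As $|\mathcal G|\le2S$,
$$\mathbb P(\mathcal E^c)\le4SZ\sum_{n=1,2,4,\dots}\frac{4e^2n\,\delta}{1000\,SZn^2}\le\frac\delta4.$$

## Appendix B. Proof of Lemma 2

We use the notation of Lemma 10 and set $c_0=8c_1$.

**Proof of (4).** The claim is trivial if $b=1$. For $x\in[0,1]$, $a>0$ and $d\ge0$, we have
$$dx\le ax^2+\frac{d^2}{a+d}.$$
Indeed, $dx-ax^2$ is at most $d^2/(4a)$ if $d\le2a$, and at most $d-a$ otherwise.

Fix $\ell\in\mathcal G$ and $y\in[0,1]$. Apply this inequality with $d=|\mu_j-\lambda_j|$, $a=\eta(\ell+\lambda_j\wedge\mu_j)$ and $x=|f(j)-y|$. Since $a+d\ge\eta(\ell+\lambda_j\vee\mu_j)$, summing over $j$ gives
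$$n|(p-q)f|\le\eta\sum_j(\lambda_j\wedge\mu_j)(f(j)-y)^2+\eta S\ell+\frac1\eta\sum_j\frac{(\mu_j-\lambda_j)^2}{\ell+\lambda_j\vee\mu_j}.$$
Taking the better of $y=pf$ and $y=qf$ bounds the first sum by $n\min(\mathrm{Var}_pf,\mathrm{Var}_qf)$.

The map $x\mapsto(1+x)/(\ell+x)$ is non-increasing, so (10) bounds the last sum by $4G_\ell$. By (11),
$$4G_\ell\le c_0\big(U_\ell^++\sqrt{S\beta}+\beta/\ell\big).$$
Minimizing over $\ell$ proves (4).

**Proof of (5).** The ratio $w_j/(1+\lambda_j\vee\mu_j)$ is at most $1/\lambda_j$ and at most $1/(\ell\mu_j)$. It is therefore at most $2/(\lambda_j+\ell\mu_j)$, and (10) gives $G_\ell\le16n\,d_\ell(p,q)$. Together with (11) and (3), this proves (5) for $\ell\in\mathcal G$. For any other $\ell\in[1/S,1]$, use the grid point in $[\ell,2\ell)$. ∎

## Appendix C. Analysis in the Stationary Case

We prove Theorem 5. Fix a pair $(s,a)$, whose successive next states are i.i.d. with some law $p$. After $n\ge1$ of them, with counts $N_j$, the prediction is $g_j=(N_j+1)/(n+S)$. Let $\Lambda=16\log S$, and let
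$$I_n=\{j:np_j>\Lambda(N_j+1)\}$$
be the set of badly underestimated states.

**The set $I_n$ has small mass.** Fix a set $I$ such that $x=np(I)>16\beta(n)$. The equality $I_n=I$ requires both $x>\Lambda|I|$ and $\sum_{j\in I}N_j\le x/2$. By Chernoff's bound, its probability is at most $e^{-x/8}\le e^{-\beta(n)}S^{-|I|}$. We have $\sum_IS^{-|I|}\le e$. A union bound then shows that, with probability at least $1-\delta/4$,
$$p(I_n)\le16\beta(n)/n\quad\text{for all }(s,a)\text{ and }n\ge1.$$

**Bounding the error.** A state $j\in I_n$ has $p_j>g_j$, so it contributes at most $p_j/\ell$ to $d_\ell(p,g)$. A state $j\notin I_n$ has $p_j/g_j\le\Lambda(1+S/n)$, so it contributes at most
$$(\sqrt{p_j}-\sqrt{g_j})^2\big(1+\sqrt{p_j/g_j}\big)^2\le4\Lambda(1+S/n)(\sqrt{p_j}-\sqrt{g_j})^2.$$
As $\mathrm{hel}\le2$,
$$d_\ell(p,g)\le4\Lambda\,\mathrm{hel}(p,g)+\frac{8\Lambda S+16\beta(n)/\ell}n.$$
For $n=0$, the prediction is uniform and $d_\ell(p,g)\le S$.

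We sum over the first $TH$ transitions, using $\mathcal E^{\rm hel}$, the regret of the pooled rule and $\beta(TH)\le3\beta(T)$. This gives
$$\mathrm{Err}_\ell\le C\log S\,\log(TH+1)\;SA\big(S+\beta(T)/\ell\big).$$

Insert this in (9) with $\ell=1\wedge\sqrt{\beta(T)/S}$. For this choice, $\beta(T)/\ell\le\beta(T)+\sqrt{S\beta(T)}$ and $SZ\ell\le Z\sqrt{S\beta(T)}$. We obtain $T\le C\Phi\log^4(ZT)$ for all $T\le\tau$, so $\tau=\tilde O(\Phi)$. The four events used hold together with probability at least $1-\delta$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 The MDPs

We combine the waiting state of Domingues et al. (2021) with the absorbing states of Jin et al. (2020). Let $m$ be the power of two in $(S/8,S/4]$, and let $\theta=100\varepsilon/H\le1/2$. The assumptions allow us to take $m$ larger than any given absolute constant.

In $s_1$, the agent may wait or move to the root of a deterministic binary tree with $m$ leaves. Every action at a leaf leads to one of $m$ absorbing states, labelled by $[m]$. The remaining states are unreachable and absorbing.

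An *arm* is a row $(h,x,a)$ where $x$ is a leaf and $2+\log_2m\le h\le H/2$. There are $M\ge cZ$ arms, and an episode plays at most one. Unless stated otherwise, the next state from a leaf has the uniform law $u$ on $[m]$. The kernel $P_0$ in which all arms have law $u$ is stationary.

For $v\in[-1,1]^m$, let $r^v$ pay $(1+v_j)/2$ in absorbing state $j$ at the last $H'=\lceil H/2\rceil$ steps, and nothing elsewhere. Playing arm $z$ earns $H'(1+p_zv)/2$. Playing no arm earns at most $H'(1+uv)/2$.

We say that a planner *selects $z$ on $v$* if $\hat\pi_{r^v}$ plays $z$ with probability greater than $1/2$. Since $H'\theta/40>\varepsilon$, a correct planner selects $z$ on $v$ whenever
$$p_zv\ge\frac\theta{10}+\max\Big(uv,\ \max_{z'\ne z}p_{z'}v\Big).\tag{12}$$

For $\sigma\in\{\pm1\}^m$, put $u_\sigma=(1+\theta\sigma)/m$ and $\langle\sigma,v\rangle=\frac1m\sum_j\sigma_jv_j$. Then $(u_\sigma-u)v=\theta\langle\sigma,v\rangle$. We call $\sigma$ *paired* if $\sigma_{2i}=-\sigma_{2i-1}$ for all $i$. In that case $u_\sigma$ is a distribution.

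### D.2 From Exploration to Testing

An arm $z$ is *planted* if $\|p_z-u_\sigma\|_1\le\theta/20$ for some $\sigma$, and $\|p_{z'}-u\|_1\le\theta/20$ for all other arms.

Let $\Pi_0,\Pi_1$ be priors on distributions over $[m]$. Under $\mathbb P_0$, the laws of the arms are drawn independently from $\Pi_0$. Under $\mathbb P_z$, the law of $z$ is drawn from $\Pi_1$ instead.

**Lemma 11.** Suppose that an $(\varepsilon,\delta)$-PAC algorithm has $\mathbb P_0(\tau\le T)\ge1/2$, and that $\mathbb P_z(z\text{ is planted})\ge1-\kappa$ for all $z$. Then there is a test, based on $n=\lfloor10T/M\rfloor$ samples from $p$, that accepts with probability at least $2/5$ when $p\sim\Pi_0$ and at most $\delta+\kappa$ when $p\sim\Pi_1$.

*Proof.* Let $\mathcal O_z$ be the event that, for some $\sigma$, the planner selects $z$ on every $v\in\{-1,0,1\}^m$ with $\langle\sigma,v\rangle\ge1/3$. By (12), $\mathcal O_z$ holds if $z$ is planted and the planner is correct.

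At most two of the events $\mathcal O_z$ can hold together. Indeed, the sum of three sign vectors has no zero coordinate, so two of them satisfy $\langle\sigma,\sigma'\rangle\ge-1/3$. The planner would then select two arms on $v=(\sigma+\sigma')/2$.

On $\{\tau\le T\}$, at most $M/10$ arms are played more than $n$ times. As $M\ge20$, averaging over the arms gives a $z$ with
$$\mathbb P_0\big(\tau\le T,\ n_z^\tau\le n,\ \mathcal O_z^c\big)\ge\tfrac12\cdot\tfrac8{10}=\tfrac25.$$
The test simulates the algorithm, feeding it the given samples at $z$ and drawing the other arms from $\Pi_0$. It accepts on the displayed event. Under $\mathbb P_z$, acceptance implies that the planner is incorrect or that $z$ is not planted. ∎

### D.3 The Cost of Checking

We show that finishing in $T$ episodes on $\{P_0\}$ requires
$$T\ge cZ(\sqrt{SL}+L)/\theta^2.\tag{13}$$
Let $\Pi_0$ be the point mass at $u$. Following Paninski (2008), let $\Pi_1$ be the law of $u_\sigma$ for a uniform paired $\sigma$. Then $\kappa=0$.

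Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $n$ samples under $\Pi_0$ with respect to their law under $\Pi_1$. Lemma 11 and data processing give
$$\mathcal K\ge\mathrm{kl}(2/5,\delta)\ge0.4L-0.68\ge L/10.$$

The numbers of samples that fall in the $m/2$ pairs have the same law under both priors. Given these numbers, the pairs are independent. A pair with $k$ samples contributes $-\mathbb E\log F$, where $x_1,\dots,x_k$ are uniform signs and
$$F=\tfrac12\prod_i(1+\theta x_i)+\tfrac12\prod_i(1-\theta x_i)\ge(1-\theta^2)^{k/2}\ge e^{-2k\theta^2/3}.$$
The contribution is thus at most $\frac23k\theta^2$. It is also at most $k(k-1)\theta^4$, as we now check.

- If $k\theta^2>1$, then $k>4$ and $\frac23k\theta^2\le k(k-1)\theta^4$.
- If $k\theta^2\le1$, then $F\ge1/2$, so $-\log F\le1-F+(F-1)^2$. Moreover $\mathbb EF=1$, and $\mathbb E(F-1)^2=\sum_{j\ge1}\binom k{2j}\theta^{4j}\le k(k-1)\theta^4$.

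Summing over the pairs gives $\mathcal K\le\min(n\theta^2,2n^2\theta^4/m)$. Hence $n\ge c(L+\sqrt{mL})/\theta^2$, and (13) follows from $T\ge Mn/10$.

**Proof of Proposition 8.** Fix a paired $\sigma$ and use the reward $r^\sigma$. Let $\Pi_0$ and $\Pi_1$ be the point masses at $u$ and $u_\sigma$. Let $\mathcal O_z$ now be the event that the output policy plays $z$ with probability greater than $1/2$. These events are disjoint, so the proof of Lemma 11 applies. It gives $L/10\le n\,\mathrm{KL}(u,u_\sigma)\le n\theta^2$. ∎

### D.4 The Cost of Learning

This step follows the decoding argument of Jin et al. (2020). By Hoeffding's inequality and a random choice, there are $e^{cm}$ paired vectors whose pairwise products satisfy $|\langle\sigma,\sigma'\rangle|\le1/10$. Since $S\ge C\log(AH)$, we can form from them $M$ disjoint codebooks of size at least $e^{cm/2}$, one for each arm.

For $2\le k\le M$, fix $k$ arms. Let $\mathcal M_k$ consist of the kernels in which each of these arms $z$ has law $u_{\sigma_z}$, with $\sigma_z$ in its own codebook. Then $ckm\le\log|\mathcal M_k|\le km$.

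No planner is correct for two different kernels of $\mathcal M_k$. To see this, suppose that $\sigma_z\ne\sigma'_z$. Let $y$ be another of the $k$ arms, and take $v=\frac23\sigma_z+\frac13\sigma'_y$.

- In the first kernel, $\langle\sigma_z,v\rangle\ge19/30$, while every other arm has product at most $2/5$.
- In the second kernel, $\langle\sigma'_y,v\rangle\ge4/15$, while every other arm has product at most $1/10$.

By (12), the planner would select both $z$ and $y$ on $v$.

An algorithm that finishes in $T$ episodes on $\mathcal M_k$ therefore identifies the kernel with probability at least $4/5$. Each episode contributes at most $\mathrm{KL}(u_\sigma,u)\le\theta^2$ to the divergence with respect to $P_0$. Fano's inequality gives
$$T\theta^2\ge\tfrac45\log|\mathcal M_k|-\log2\ge ckm.\tag{14}$$

**Proof of Theorem 7, part 1.** Repeat this argument with all the rows $(h,x,a)$ that share the leaf $x$ and the action $a$ merged into a single arm. Playing late can only lower the return, so (12) still applies. The kernels are now stationary and $k=mA$, so $T\ge cS^2A/\theta^2$. Combining this with (13) proves the claim. ∎

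### D.5 The Cost of Tolerance

We now prove part 2 of Theorem 7. It suffices to find one class for each term of $\Psi$.

The class $\{P_0\}$ gives (13). If $D\ge2m$, then (14) with $k=M\wedge\lfloor D/m\rfloor$ gives $T\ge cD/\theta^2$. If $D<2m$, this bound already follows from (13).

Let $\iota=\log Z$. These two classes prove the claim unless
$$\theta\sqrt{DSZ}\ge\iota^3(D+Z\sqrt S),$$
which we now assume. It implies $\iota^6Z\le D\le\theta^2SZ/\iota^6$. Set
$$J=\lceil\log_2(100m)\rceil,\qquad\alpha=\frac D{4\iota mM},\qquad R=\frac{\theta J^2}{\sqrt\alpha}.$$
We have $J\le C\iota$ and $\alpha\le C\theta^2/\iota^7$. Since $m$ and $\iota$ are large,
$$R\ge2,\qquad\alpha R\le\theta/200,\qquad\alpha m\ge c\iota^5,\qquad m/R\ge\sqrt m/J^2.\tag{15}$$

The idea is to perturb a few coordinates of each arm. Such a kernel has a short description, yet the perturbations mask the evidence that would reveal a planted arm. We use moment matching, as in Wu and Yang (2016) and Canonne et al. (2022).

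**Two priors.** For polynomials $f$ of degree at most $J$, let
$$\Gamma(f)=\tfrac12f(1+\theta)+\tfrac12f(1-\theta)-f(1).$$
Markov's polynomial inequality states that $\|f'\|_\infty\le2J^2\|f\|_\infty/R$ on $[0,R]$. Applying it twice gives
$$|\Gamma(f)|\le\tfrac{\theta^2}2\|f''\|_\infty\le2\alpha\|f\|_\infty.$$
By duality and Carathéodory's theorem, $\Gamma$ is represented by a signed measure $\nu_+-\nu_-$ on $[0,R]$, with at most $J+2$ atoms and total variation at most $2\alpha$. As $\Gamma(1)=0$, both parts have the same mass $\alpha'\le\alpha$. The probability measures
$$\zeta_0=\frac{\delta_1+\nu_+}{1+\alpha'},\qquad\zeta_1=\frac{\frac12\delta_{1+\theta}+\frac12\delta_{1-\theta}+\nu_-}{1+\alpha'},$$
where $\delta_x$ is a point mass, therefore have the same first $J$ moments.

Let $\Pi_i$ be the law of $p=Y/\sum_jY_j$, where $Y_1,\dots,Y_m$ are i.i.d. from $\zeta_i$. We set $p=u$ if the sum vanishes.

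**Regular draws.** Call a coordinate *exceptional* if it is drawn from the component $\nu_\pm$. Under $\zeta_1$, the other coordinates equal $1+\theta\sigma_j$, and we complete $\sigma$ with independent uniform signs. A draw is *regular* if it has at most $2\alpha m$ exceptional coordinates and, in the case of $\zeta_1$, if also $|\sum_j\sigma_j|\le m/100$.

By (15) and the Chernoff and Hoeffding bounds, all $M$ arms are regular with probability at least $0.99$, under both $\mathbb P_0$ and $\mathbb P_z$.

A regular draw from $\zeta_1$ has $\|Y/m-u_\sigma\|_1\le2\alpha R\le\theta/100$ and $|\sum_jY_j/m-1|\le\theta/50$. Hence $\|p-u_\sigma\|_1\le\theta/20$. In the same way, a regular draw from $\zeta_0$ has $\|p-u\|_1\le\theta/20$. So we may take $\kappa=0.01$.

**The class.** Let $\mathcal M$ consist of the kernels whose arms are all regular draws from $\Pi_0$. Each arm is specified by at most $2\alpha m$ pairs made of a coordinate and an atom. Therefore
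$$\log|\mathcal M|\le2\alpha mM\log\big(1+m(J+2)\big)\le4\alpha mM\iota=D.$$
An algorithm that finishes in $T$ episodes on $\mathcal M$ has $\mathbb P_0(\tau\le T)\ge1/2$. By Lemma 11, the laws of $n$ samples under $\Pi_0$ and $\Pi_1$ are at total variation distance at least $0.4-0.11=0.29$.

**Few samples cannot separate the priors.** Given $Y$, draw independent counts $N_j\sim\mathrm{Poisson}(Y_j/R)$. The rates lie in $[0,1]$, and their first $J$ moments agree under the two priors. Expanding the Poisson probabilities in power series shows that the two laws of $N_j$ are at distance at most $\sum_{k>J}2^k/k!\le2^{-J}$. The two laws of $(N_j)_j$ are thus at distance at most $m2^{-J}\le0.01$.

Given $Y$ and the total count, the Poisson sample listed in random order is i.i.d. from $p$. For a regular draw, the total is Poisson with mean at least $0.99m/R$, which is large by (15). Under either prior, the total therefore exceeds $m/(2R)$ with probability at least $0.98$.

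If $n\le m/(2R)$, the two laws of $n$ samples would then be at distance at most $0.01+2\times0.02<0.29$, a contradiction. Hence
$$T\ge\frac{Mn}{10}\ge\frac{Mm}{20R}\ge\frac{c\sqrt{DSZ}}{\theta\,\iota^{5/2}}.$$
This gives the last term of $\Psi$ and completes the proof of Theorem 7. ∎
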